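# The Price of Hierarchy in Parallel Multiple Tensor-Times-Matrix Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple Tensor-Times-Matrix (Multi-TTM) computes the core of a Tucker decomposition of a $d$-way tensor. We ask whether one parallel algorithm can minimize both the words moved between nodes and the words moved between processors. For $d\ge3$ it cannot. On two-level machines with $P$ processors, there are instances on which every algorithm loses a factor $\Omega(P^{1/7})$ at some level if $d=3$, and $\Omega(P^{1/4})$ if $d\ge4$. The bounds allow any balanced distribution of one copy of the data and any smooth messages. Both exponents are sharp: for power-of-two dimensions and valid Tucker ranks, we attain them at all levels of a binary hierarchy at once. Here the optimum at each level is increased by the square of the largest rank and by a share of the core and factor matrices. In the same sense, the loss is constant for equal ranks or cubical inputs. For algorithms that only add and multiply, we also determine the worst-case tradeoff between arithmetic and communication: when $d\ge3$, one of the two may have to exceed its optimum by a factor $\Theta(\sqrt P)$.

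## 1. Introduction

A Tucker decomposition stores a large tensor as a small core together with one factor matrix per mode. Given the tensor $\mathcal X$ and the factor matrices, the core is
$$\mathcal Y=\mathcal X\times_1 A^{(1)\mathsf T}\cdots\times_d A^{(d)\mathsf T}.$$
This operation is called Multi-TTM.

Al Daas, Ballard, Grigori, Kumar, and Rouse [2] determined its communication cost on $P$ processors for *atomic* algorithms, which evaluate each $(d+1)$-fold product on a single processor. They also compared their algorithm with a sequence of single TTMs. On the same tensor, one approach can win for small $P$ and the other for large $P$.

A real machine has several values of $P$ at once. It is a collection of nodes and also a larger collection of processors, and data movement is costly at both levels. Can one Multi-TTM algorithm be optimal at every level? For classical matrix multiplication and the FFT, recursive algorithms are [5]. We show that for Multi-TTM no algorithm is, atomic or not, even if it knows the machine.

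The reason is as follows. Splitting $\mathcal X$ along a mode does not shrink a processor's contribution to the core until its block is thinner than the rank of that mode. With few processors, it pays to split a mode where this threshold is reached early. With many, it pays to split a mode where the eventual saving is large. The two layouts need not be nested, whereas a processor's data is always part of its node's data.

We call the ratio between an algorithm's communication at one level and the best possible communication at that level its *loss*. The denominator includes the additive term (3.3), which strengthens the lower bounds and weakens the upper bounds. We work in the model of Section 3, with power-of-two sizes, valid Tucker ranks, one balanced copy of the data, and smooth messages. Our contributions are to

- characterize the communication that can be achieved simultaneously at any fixed number of levels, up to constant factors and the additive term (Theorems 4.3 and 5.2);
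- prove that the loss that must be accepted at some level is, in the worst case, $\Theta(P^{1/7})$ for $d=3$ and $\Theta(P^{1/4})$ for $d\ge4$ (Theorems 6.1 and 7.2);
- show that constant loss and asymptotically optimal classical arithmetic can be achieved together when modes of smaller rank are compressed at least as much (Theorem 5.3);
- determine the worst-case tradeoff between arithmetic and communication for classical algorithms, which only add and multiply (Theorem 8.1).

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 give the lower bounds and the algorithm. We find the optimal loss for 3-way tensors in Section 6 and for higher orders in Section 7. Section 8 treats arithmetic, and Section 9 concludes.

## 2. Related Work

The TTM-in-Sequence approach is implemented in TuckerMPI [3]. Chakaravarthy et al. [8] first choose the order of the TTMs to minimize arithmetic, and then choose processor grids to minimize communication. Al Daas et al. [2] prove matching bounds for atomic algorithms on a machine with one level. They suggest studying hybrids of the two approaches, as well as the tradeoff between their computation and communication costs. Algorithm 5.1 is such a hybrid. Irmler et al. [12] reduce the traffic between nodes for tensor contractions by choosing how processes are placed.

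Optimality on all levels of a hierarchy is the aim of cache-oblivious algorithms [11] and network-oblivious algorithms [5]. Our nested clusters are those of [5]. Negative results are known for the schedules of certain fixed computation graphs [4], for cache-oblivious sorting and permuting [7], and for broadcast with unknown latency [5]. Our bounds fix no computation graph and involve neither latency nor block size.

Lower bounds from the ranks of derivatives go back to Abelson [1]; see also [9, 15]. Ju, Zhang, and Solomonik [14] bound the rank of a set of columns of a Kronecker product in terms of its size, which is the closest predecessor of Lemma 4.2. Size alone cannot detect a conflict between levels, so we attach a box to each tensor entry instead. Replacing a set by a box follows the spirit of the Bollobás–Thomason theorem [6], and Dinh et al. [10] also treat the processor as a random variable. Whether sets of least rank can be nested is studied in coding theory as the chain condition [16]. Our arithmetic bounds use the parse-tree method of Jerrum and Snir [13].

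## 3. Notations and Preliminaries

Let $d\ge2$. The tensor $\mathcal X$ is $n_1\times\cdots\times n_d$, the core $\mathcal Y$ is $r_1\times\cdots\times r_d$, and $A^{(j)}$ is $n_j\times r_j$. As in [2], we write $n=\prod_j n_j$ and $r=\prod_j r_j$. Multi-TTM computes
$$\mathcal Y(w)=\sum_z \mathcal X(z)\prod_{j=1}^d A^{(j)}(z_j,w_j).\tag{3.1}$$
It has $nr$ *terms*, one for each pair of multi-indices $(z,w)$.

An *instance* is a choice of powers of two $n_j,r_j$ with
$$r_j\le n_j,\qquad r_1\le\cdots\le r_d,\qquad r_d^2\le r.\tag{3.2}$$
The last condition holds for the multilinear rank of every tensor. We allow trivial modes with $n_j=r_j=1$. They contribute only factors of 1 to our counts, so our examples extend to all higher orders.

Logarithms are to base 2. Comparisons, minima, and maxima of vectors are entrywise. Asymptotic notation hides constants that depend only on $d$.

### 3.1. Parallel Computation Model

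There are $P=2^h$ processors with unbounded memories, where $2\le P\le n$. For $0\le t\le h$, a *cluster of depth $t$* consists of the processors whose addresses begin with a given string of $t$ bits. A machine with $2^t$ nodes is described by the two depths $t$ and $h$. A distribution of $s$ objects is *balanced* if each cluster of depth $t$ owns at most $\lceil s/2^t\rceil$ of them, for every $t$.

**Definition 3.1.** An *algorithm* chooses a balanced distribution of the entries of each of $\mathcal X,A^{(1)},\dots,A^{(d)},\mathcal Y$, and a fixed finite sequence of messages, each one real word. Every message and every output is a $C^2$ function of the inputs owned, and the words previously received, by the processor that produces it. The outputs satisfy (3.1) on some nonempty open set of inputs.

This permits fast matrix multiplication, division, recomputation, and any branching that is constant on some open set. Smoothness prevents several numbers from being packed into one word.

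Let $W_t$ be the largest number of words that enter or leave a cluster of depth $t$, counting both directions. We measure only these volumes and ignore latency. Let $W_t^*$ be the least value of $W_t$ among algorithms for $2^t$ processors. For $1\le t\le h$, put
$$E_t=r_d^2+\frac{r+\sum_j n_jr_j}{2^t},\qquad \ell_t=\frac{W_t}{W_t^*+E_t}.\tag{3.3}$$
We call $\ell_t$ the *loss* at depth $t$. The term $E_t$ accounts for one $r_d\times r_d$ matrix and for a cluster's share of the core and factor matrices. It contains no share of $\mathcal X$.

An algorithm is *classical* if each value it computes or sends is an input, or a sum or product of two earlier values. Atomic algorithms are classical, and so are sequences of conventional TTMs. We write $F$ for the total number of multiplications and $F^*$ for its minimum over classical algorithms.

### 3.2. Shapes and Chains

A *shape* is a vector $m$ of powers of two with $1\le m_j\le n_j$. Its volume is $|m|=\prod_jm_j$ and its depth is $\log(n/|m|)$. Define
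$$g(m)=\prod_j\min(m_j,r_j),\qquad G(m)=\max\{g(m),\,m_1r_1,\dots,m_dr_d,\,r_d^2\}.$$
For a block of $\mathcal X$ of shape $m$, the number $g(m)$ is the dimension of its contribution to the core, and $m_jr_j$ is the size of its part of $A^{(j)}$. Halving one side of $m$ either preserves or halves each of $g$ and $G$. Let $G_t^*$ be the least value of $G$ on shapes of depth $t$. Such a shape has $g(m)\ge r/2^t$ and $m_j\ge n_j/2^t$, so
$$E_t\le(d+2)G_t^*.\tag{3.4}$$

A *chain* is a sequence of shapes $m^0\ge m^1\ge\cdots\ge m^{\log n}$ in which $m^t$ has depth $t$. Every totally ordered family of shapes extends to a chain.

### 3.3. Existing Results

We use the following form of Abelson's bound [1], which is proved in Appendix A for completeness.

**Lemma 3.2.** *Suppose that two parties with inputs $x$ and $y$ exchange $W$ words in total, with $C^2$ messages and outputs. At every input, the Jacobian of the second party's outputs with respect to $x$ has rank at most $W$. So does $\partial^2\Phi/\partial x\,\partial y$, for every linear combination $\Phi$ of the outputs of both parties.*

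## 4. Lower Bounds for Multi-TTM on a Hierarchy

We show that any distribution of $\mathcal X$ can be replaced by a chain. We first bound communication by ranks. We then bound the ranks by the expected cost of a box attached to a random entry of $\mathcal X$. A single typical entry supplies nested boxes for all levels.

### 4.1. Ranks of Sets of Entries

Fix an input at which the algorithm is correct and at which, for every $i$, any $r_i$ rows of $A^{(i)}$ are independent. Such inputs are dense in the open set of Definition 3.1. For a set $S$ of indices of $\mathcal X$, put
$$\kappa(S)=\dim\operatorname{span}\Big\{\bigotimes_l A^{(l)}(z_l,:):z\in S\Big\},\qquad S_{i,j}=\{z\in S:z_i=j\}.$$
The spans of any $r_i$ slices in mode $i$ form a direct sum. Hence
$$\kappa(S)\ge\sum_{j\in J}\kappa(S_{i,j})\qquad\text{whenever }|J|\le r_i.\tag{4.1}$$

**Lemma 4.1.** *If a cluster of depth $t$ owns the entries of $\mathcal X$ indexed by $S$, then for every mode $i$,*
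$$\kappa(S)\le W_t+E_t,\qquad \sum_j\min\{r_i,\kappa(S_{i,j})\}\le W_t+E_t.$$

*Proof.* We apply Lemma 3.2 to the cluster and its complement. The Jacobian of $\mathcal Y$ with respect to the entries in $S$ has rank $\kappa(S)$. The cluster owns at most $E_t$ outputs, and deleting their rows gives the first inequality.

Next let $\Phi=\langle\Omega,\mathcal Y\rangle$, and let $\Omega_{(i)}$ be the mode-$i$ unfolding of $\Omega$. The mixed derivative of $\Phi$ with respect to $\mathcal X(z)$ and row $j$ of $A^{(i)}$ vanishes unless $z_i=j$. In that case it is $\Omega_{(i)}\bigotimes_{l\ne i}A^{(l)}(z_l,:)^{\mathsf T}$. These derivatives, for $z\in S$, thus form a block diagonal matrix. For generic $\Omega$, block $j$ has rank $\min\{r_i,\kappa(S_{i,j})\}$. Deleting the at most $E_t$ entries of $A^{(i)}$ that the cluster owns gives the second inequality. ∎

For a random index $z$, expressions such as $\Pr(z_i\mid z_{<i})$ are evaluated at $z$ itself, so they are random variables. We extend $g$ to positive real vectors by the same formula.

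**Lemma 4.2.** *Let $z$ be uniform on a nonempty set $S$, and let $x_i=1/\Pr(z_i\mid z_{<i})$. Then $\mathbb E\,g(x)\le\kappa(S)$.*

*Proof.* Let $\kappa_i$ be the rank of the set of elements of $S$ that agree with $z$ in the first $i$ coordinates. Then $\kappa_0=\kappa(S)$ and $\kappa_d=1$.

Condition on $z_{<i}$. Let $\pi_j$ be the probability that $z_i=j$, and let $\kappa_i(j)$ be the corresponding rank. Then
$$\mathbb E\big[\min(x_i,r_i)\,\kappa_i\mid z_{<i}\big]=\sum_j\min(1,\pi_jr_i)\,\kappa_i(j).$$
The weights lie in $[0,1]$ and sum to at most $r_i$. The right side is therefore at most the sum of the $r_i$ largest ranks, which is at most $\kappa_{i-1}$ by (4.1). Hence $\mathbb E[\kappa_i\prod_{l\le i}\min(x_l,r_l)]$ is nonincreasing in $i$. Compare $i=0$ with $i=d$. ∎

### 4.2. Communication Lower Bounds

**Theorem 4.3.** *For every algorithm and every set $\mathcal T\subseteq\{1,\dots,h\}$ of $L$ depths, there is a chain such that*
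$$G(m^t)\le c_{d,L}\,(W_t+E_t)\qquad\text{for all }t\in\mathcal T,$$
*where $c_{d,L}$ depends only on $d$ and $L$.*

*Proof.* Write $C_t=W_t+E_t$ and $g_i(x)=\prod_{j\ne i}\min(x_j,r_j)$. We first work with the monotone function
$$H(x)=\max\Big\{g(x),\ \max_i x_i\min\{r_i,g_i(x)\},\ r_d^2\Big\}.$$

*Step 1: choosing an entry.* Let $z$ be a uniformly random index of $\mathcal X$, and let $U_t$ be the cluster of depth $t$ that owns it. Given $U_t$, the index $z$ is uniform on a set of size $n/2^t$. Define
$$x_j^t=\frac1{\Pr(z_j\mid z_{<j},U_t)},\qquad y_i^{t,i}=\frac1{\Pr(z_i\mid U_t)},\qquad y_j^{t,i}=\frac1{\Pr(z_j\mid z_{<j},z_i,U_t)}\quad(j\ne i).$$
Each vector $x^t$ or $y^{t,i}$ has entries at least 1 with product $n/2^t$. Also $x^0=(n_1,\dots,n_d)$.

For $t\in\mathcal T$, the following random variables have mean at most 1:
$$\frac{g(x^t)}{C_t},\qquad \frac{y_i^{t,i}\min\{r_i,g_i(y^{t,i})\}}{C_t},\qquad \frac{y_j^{t,i}}{x_j^t}\ \ (j\neq i),\qquad \frac{x_j^{t}}{x_j^{t'}}\ \ (t'\in\mathcal T\cup\{0\},\ t'<t).$$
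For the first, combine Lemmas 4.1 and 4.2. For the second, condition on $U_t$, which owns a set $S$, and apply Lemma 4.2 to each slice $S_{i,j}$. The factor $y_i^{t,i}$ cancels the probability of the slice, so the numerator has conditional mean at most $\sum_j\min\{r_i,\kappa(S_{i,j})\}\le C_t$. The last two have the form $\Pr(z_j\mid B)/\Pr(z_j\mid B')$, where $B'$ determines $B$. Given $B'$, the mean of such a ratio is a sum of probabilities $\Pr(\,\cdot\mid B)$ of distinct values, which is at most 1.

Let $K$ be the number of these variables. It depends only on $d$ and $L$. Their sum has mean at most $K$, so we can fix an index $z$ at which each of them is at most $K$.

Write $x=x^t$ and $y=y^{t,i}$. These vectors have equal products, and $y_j\le Kx_j$ for $j\ne i$. Hence $x_i\le K^{d-1}y_i$ and
$$x_ig_i(x)=\frac n{2^t}\prod_{j\ne i}\min(1,r_j/x_j)\le K^{d-1}y_ig_i(y).$$
It follows that $H(x^t)\le K^dC_t$.

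*Step 2: nesting.* Let $p_j^t$ be the largest power of two that is at most $x_j^{t'}$ for all $t'\le t$ in $\mathcal T\cup\{0\}$. The $p^t$ are nested shapes, and $x^t/(2K)\le p^t\le x^t$. The numbers $D_t=H(p^t)$ are nonincreasing powers of two, with
$$D_t\le K^dC_t,\qquad |p^t|\ge(2K)^{-d}\,n/2^t.$$

*Step 3: replacing $H$ by $G$.* Extend the $p^t$ to a chain. Along it, $g$ falls from $r\ge r_d^2$ to 1, so some member $q$ has $g(q)=r_d^2$. Define nested shapes $c^t$ by
$$c_j^t=\min\Big\{\max\{p_j^t,\min(q_j,r_j)\},\ D_t/r_j\Big\}.$$
We claim that $G(c^t)\le D_t$ and $|c^t|\ge|p^t|$. We drop the index $t$ to prove this.

If $p\ge q$, then $g_j(p)\ge r_d^2/r_j\ge r_j$ for all $j$. Hence $p_jr_j\le D$, so $c=p$ and the claim holds.

If $p\le q$, then $g(c)=g(q)=r_d^2$, so $G(c)\le D$. With $e_j=\max(1,p_j/r_j)$, we have
$$|p|=g(p)\prod_je_j,\qquad |c|=r_d^2\prod_j\min(e_j,D/r_j^2).$$
Since $g(p)\le r_d^2$, we are done unless $e_i>D/r_i^2$ for some $i$. Such a mode has $p_i>r_i$ and $p_ir_i>D$. By the definition of $H$, it then has $g_i(p)<r_i$ and $p_ig_i(p)\le D$. There is only one such mode, since two would give $r_j\le g_i(p)<r_i\le g_j(p)<r_j$. For this mode,
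$$g(p)e_i=p_ig_i(p)\le D\le r_d^2\cdot D/r_i^2,$$
which proves the claim.

Finally, extend the $c^t$ to a chain $m$. The shape $m^t$ is comparable with $c^t$, and $|m^t|\le(2K)^d|c^t|$. Therefore $G(m^t)\le(2K)^dK^dC_t$. ∎

### 4.3. Computation Lower Bounds

In a classical algorithm, expand an output by following one operand of each addition and both operands of each multiplication. Nothing cancels, and all coefficients in (3.1) are 1. Thus each term $(z,w)$ arises from exactly one such expansion.

The *path* of the term is the sequence of operations and transmissions in that expansion that leads from $\mathcal X(z)$ to $\mathcal Y(w)$. At a value on the path, the part of the term formed so far is $\mathcal X(z)\prod_{j\in T}A^{(j)}(z_j,w_j)$ for some set $T$ of modes.

**Lemma 4.4.** *A value on the path of $(z,w)$ determines $T$, the indices $z_j$ for $j\notin T$, and the indices $w_j$ for $j\in T$. A multiplication on the path that takes this value and introduces the modes $T'$ also determines $w_j$ for $j\in T'$. Consequently $F_0\le F^*\le dF_0$, where*
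$$F_0=\max_i\ r_i\,n\prod_{j<i}\frac{r_j}{n_j}.$$

*Proof.* If we replace the part formed so far by any other monomial of the same value, we must obtain a term of $\mathcal Y(w)$. So all monomials of that value have the same $T$ and the same stated indices. The same replacement shows that the other operand of the multiplication is the single monomial $\prod_{j\in T'}A^{(j)}(z_j,w_j)$.

Fix $i$. Each of the $nr$ paths has a first multiplication that introduces a mode $j\ge i$. This multiplication has $T\subseteq\{1,\dots,i-1\}$, so it lies on at most $(r/r_i)\prod_{j<i}(n_j/r_j)$ paths. This gives $F^*\ge F_0$. Performing the TTMs in increasing mode order uses at most $dF_0$ multiplications. ∎

## 5. Parallel Algorithm for Multi-TTM on a Hierarchy

Fix a chain, and distribute $\mathcal X$ by recursive bisection so that each cluster $U$ of depth $t$ owns a block $I_1(U)\times\cdots\times I_d(U)$ of shape $m^t$. The other arrays may have any balanced distributions.

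For a set $T$ of modes, let $\mathcal Z(U,T)$ be the block of $U$ multiplied by $A^{(j)}(I_j(U),:)^{\mathsf T}$ in every mode $j\in T$. It can be *assembled* from the corresponding tensors of the subclusters of $U$: we add across splits in the modes of $T$ and concatenate across the other splits.

We contract each mode in the smallest clusters for which this does not enlarge the data. These have depth
$$t_i=\max\{t\le h:m_i^t\ge r_i\}.$$

**Algorithm 5.1** (Multi-TTM along a chain).

1. Set $T=\emptyset$.
2. For each mode $i$ in order of nonincreasing $t_i$, with ties broken by increasing $i$, do the following in all clusters $U$ of depth $t_i$.
   - If $t_i<h$, assemble $\mathcal Z(U,T)$ with its mode-$i$ fibers balanced within $U$. If $t_i=h$, it is already local.
   - Deliver $A^{(i)}(I_i(U),:)$ to every processor of $U$.
   - Multiply each fiber by the transpose of this matrix, and add $i$ to $T$.
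3. Assemble $\mathcal Y$ at its owners.

### 5.1. Cost Analysis

Each transfer consists of scalar *items*. An item has contributors, whose values must be added, and consumers, who need the sum.

**Lemma 5.1.** *An item can be delivered with at most 8 words crossing the boundary of each cluster that contains a contributor or a consumer, and none crossing any other cluster.*

*Proof.* Form the sum of each cluster recursively. If both halves contain contributors, add their sums at the last contributor of the first half. Each contributor performs at most one addition.

A cluster sends out its own sum at most once. Only its last contributor can perform an addition for a larger cluster, and this involves three more words. Send the total to a consumer, and reverse the same procedure among the consumers. ∎

**Theorem 5.2.** *Algorithm 5.1 is classical. It has $W_t=O(G(m^t))$ for all $1\le t\le h$, and*
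$$F\le\sum_i r_i\,n\prod_{j<i}\min\big(1,r_j/m_j^{t_i}\big).\tag{5.1}$$

*Proof.* Fix a cluster $V$ of depth $t$. By Lemma 5.1, it suffices to count the items that $V$ contributes to or consumes. It owns at most $\lceil n_ir_i/2^t\rceil\le m_i^tr_i$ entries of $A^{(i)}$, and it needs at most $\max(m_i^t,r_i)$ rows of that matrix. Each matrix therefore costs $O(G(m^t))$.

The values $t_i<h$ are distinct, because each step of the chain halves one side. In a stage with $t_i<h$, we have $m_i^{t_i}=r_i$, and the sides of all later modes are below their ranks. So the input and output tensors of that stage both have $g(m^{t_i})$ entries. If $t>t_i$, the share of $V$ in either tensor is at most
$$2^{t_i-t}g(m^{t_i})+r_i\le g(m^t)+r_d.\tag{5.2}$$

Now consider an assembly from clusters of depth $t'$ into clusters of depth $t''$. Nothing crosses the boundary of $V$ unless $t>t''$, so assume this. The number of items that $V$ consumes is bounded by (5.2), or by $\lceil r/2^t\rceil\le g(m^t)$ in Step 3. If $t>t'$, then (5.2) also bounds its contributions. If $t\le t'$, it contributes to one item for each entry of $\mathcal Z(V,T)$. In this case $m_j^t\ge r_j$ exactly when $j\in T$, so that tensor has $g(m^t)$ entries. There are at most $d+1$ assemblies, which proves the bound on $W_t$.

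The stage for mode $i$ uses $r_in\prod_{j\in T}(r_j/m_j^{t_i})$ multiplications. Every factor in the product is at most 1, and $T$ contains every $j<i$ with $m_j^{t_i}\ge r_j$. This gives (5.1). ∎

The multiplications of each stage are balanced to within one fiber per processor. Theorem 5.2, Theorem 4.3 with $L=1$, and (3.4) together give
$$W_t^*+E_t=\Theta(G_t^*).\tag{5.3}$$
Thus the loss is governed by the ratios $G(m^t)/G_t^*$ along a chain.

### 5.2. Selection of the Chain

We begin with a class of instances on which the levels do not conflict.

**Theorem 5.3.** *If an instance satisfies $n_1/r_1\ge\cdots\ge n_d/r_d$, then one classical algorithm has $\ell_t=O(1)$ for all $1\le t\le h$ and $F=O(F^*)$.*

The hypothesis holds for cubical inputs. After reordering the modes, it also holds for equal ranks, and hence for every instance with $d=2$.

*Proof.* For a power of two $C\ge r_d^2$, let $k\le d$ be largest with $r_1\cdots r_k\le C$. Define
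$$p_j(C)=\begin{cases}\min(n_j,C/r_j)&j\le k,\\ C/(r_1\cdots r_k)&j=k+1,\\ 1&j>k+1.\end{cases}$$
These shapes increase with $C$, and $G(p(C))\le C$.

Let $m$ be any shape with $G(m)\le C$. If $k=d$, then $m\le p(C)$. Otherwise put $e_j=\min(n_j/r_j,C/r_j^2)$, which is at least 1 and nonincreasing in $j$. At most $k$ modes have $m_j\ge r_j$, so
$$|m|\le C\,e_1\cdots e_k=|p(C)|.$$
In both cases $p(C)$ has the largest possible volume. Hence any chain through all the $p(C)$ has $G(m^t)=G_t^*$ for all $t$.

Build this chain by always halving the side of highest index that exceeds its value in the next prescribed shape, ending with $(1,\dots,1)$. Side $j$ then falls below $\min(n_j,r_d^2/r_j)$ only after all later sides have reached 1.

Consider term $i$ of (5.1). It is at most $F_0$ if $r_i=1$, or if $m_j^{t_i}=n_j$ for all $j<i$. Otherwise let $j<i$ be the first mode with $m_j^{t_i}<n_j$. Since $m_i^{t_i}>1$, we have $m_j^{t_i}\ge r_d^2/r_j$, and so $r_ir_j/m_j^{t_i}\le r_j$. The term is then at most $r_jn\prod_{l<j}(r_l/n_l)\le F_0$. Lemma 4.4 completes the proof. ∎

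For a general instance, the beginning of the chain is still easy to choose. If $C\ge r$ is a power of two, the shape with sides $\min(n_j,C/r_j)$ has $G\le C$ and contains every shape with $G\le C$. The chains that we construct in Sections 6 and 7 pass through all these shapes. They are therefore optimal at every depth with $G_t^*\ge r$.

Let $\bar m$ be the shape obtained for $C=r$. It has $\bar m_j\ge r_j$ and $G(\bar m)=r$, and it contains the optimal shapes of the remaining depths. For $m\le\bar m$, define the *saving* and the *waste*
$$s(m)=\log\frac r{G(m)},\qquad v(m)=\log\frac{|\bar m|}{|m|}-s(m).$$
Each halving adds 1 to one of these and preserves the other. A *target* is a shape $m\le\bar m$ of depth at most $h$. It satisfies $s(m)+v(m)\le h$.

Given an integer $\theta\ge0$, we say that a shape $p\le\bar m$ *covers* $m$ if
$$s(p)\ge s(m)-\theta\qquad\text{and}\qquad v(p)\le v(m)+\theta.$$
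In particular, $\bar m$ covers all targets with $s\le\theta$.

**Lemma 5.4.** *If every target is covered by a member of such a chain, then Algorithm 5.1 has $\ell_t=O(2^\theta)$ for all $1\le t\le h$.*

*Proof.* Let the member $p$ cover a target $m$ of depth $t$. If $m^t\le p$, then $s(m^t)\ge s(p)\ge s(m)-\theta$. Otherwise $v(m^t)\le v(p)\le v(m)+\theta$. This gives the same conclusion, because $s+v$ depends only on the depth. Thus $G(m^t)\le2^\theta G_t^*$. Now apply Theorem 5.2 and (5.3). ∎

## 6. Optimal Loss for 3-dimensional Multi-TTM

**Theorem 6.1.** *Let $d=3$.*

1. *For every instance and every $P$, some classical algorithm has $\ell_t=O(P^{1/7})$ for all $1\le t\le h$.*
2. *Let $k\ge2$ be a power of two, and consider the instance*
$$(n_1,n_2,n_3)=(k^8,k^8,k^{10}),\qquad(r_1,r_2,r_3)=(k^5,k^6,k^7)$$
*on $P=k^7$ processors grouped into $2^t=k^3$ nodes. Every algorithm has $\max(\ell_t,\ell_h)=\Omega(P^{1/7})$.*

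*Proof of part 1.* Put $\theta=\lceil h/7\rceil$, $\alpha_j=\log(\bar m_j/r_j)$, and $\beta_j=\log(r/r_j^2)$. The smallest $\beta_j$ is $\beta_3$, and every saving is at most $\beta_3$. For integers $0\le s\le\beta_3$, define
$$\delta_j(s)=\min(\alpha_j,\beta_j-s),\qquad v_i(s)=\alpha_i+\sum_{j\ne i}\big(\alpha_j-\delta_j(s)\big).$$
Each $v_i$ is nondecreasing, and $v_i(s)-v_j(s)=\delta_i(s)-\delta_j(s)$.

Consider the shape with side $r_i2^{-s}$ in mode $i$ and sides $r_j2^{\delta_j(s)}$ in the other modes. It is a valid shape because $2^s\le r/r_3^2\le r_1$. Its saving is $s$ and its waste is $v_i(s)$. For fixed $i$ these shapes are nested, and we call a chain through them *chain $i$*.

Conversely, let $m$ be a target with saving $s\ge1$. Then $g(m)\le r2^{-s}$, so $m_i<r_i$ for some $i$. Also $m_j\le r_j2^{\delta_j(s)}$ for every $j$. Hence $|m|\le r2^{-s}\prod_{j\ne i}2^{\delta_j(s)}$, which means that $v(m)\ge v_i(s)$. Let $l$ be a mode with the smallest $\alpha_l$. The minimum of $\delta_i(s)$ over $i$ is attained at $l$ or at 3, so
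$$v(m)\ge\min\{v_l(s),v_3(s)\}.\tag{6.1}$$
We show that chain $l$ or chain 3 covers all targets.

Suppose that chain $l$ fails to cover a target with saving $s$ and waste $v$. Then $s>\theta$ and $v_l(s-\theta)>v+\theta$. By (6.1), we have $l\ne3$ and $v\ge v_3(s)$. Therefore
$$\theta<v_l(s-\theta)-v_3(s)\le\alpha_l-\delta_3(s-\theta).$$
As $\alpha_l\le\alpha_3$, this forces $\delta_3(s-\theta)=\beta_3-s+\theta$. We obtain
$$\alpha_l>\beta_3-s+2\theta\ge2\theta,\qquad h\ge s+v\ge s+\alpha_3>\beta_3+(\alpha_3-\alpha_l)+2\theta.\tag{6.2}$$

Suppose that chain 3 also fails, on a target with saving $s'>\theta$ and waste $v'$. Then $v_3(s')\ge v_3(s'-\theta)>v'+\theta$. By (6.1), we have $v'\ge v_l(s')$, and so $\delta_3(s')>\delta_l(s')+\theta$. As $\beta_l\ge\beta_3$, this forces $\delta_l(s')=\alpha_l$. Thus
$$\alpha_3-\alpha_l>\theta,\qquad \beta_3>\alpha_l+\theta+s'>4\theta.$$
Substitution in (6.2) gives $h>7\theta$, a contradiction. Lemma 5.4 now applies to one of the two chains.

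*Proof of part 2.* The shapes $(k^8,k^5,k^{10})$ and $(k^8,k^8,k^3)$ show that $G_t^*\le k^{17}$ and $G_h^*\le k^{14}$.

Take any chain. At depth $t$ it has $m_1^t\ge r_1$ and $m_3^t\ge r_3$. If also $m_2^t\ge r_2$, then $G(m^t)\ge r=k^{18}$. Otherwise $m_2^h<r_2$, and
$$k^{19}=|m^h|\le g(m^h)\cdot k^3\cdot\max(1,m_3^h/r_3)\le G(m^h)\cdot k^3\cdot\frac{G(m^h)}{k^{14}}.$$
This gives $G(m^h)\ge k^{15}$. Every chain therefore loses a factor $k$ at one of the two depths. Theorem 4.3 with $L=2$ and (5.3) transfer this to every algorithm. ∎

## 7. Optimal Loss for General Multi-TTM

With more modes, we sometimes need to combine two shapes. The next lemma shows that their wastes at most add.

**Lemma 7.1.** *If $p,q\le\bar m$ and $s(p)\le s(q)$, then some shape $c\le p$ has $s(c)\ge s(q)$ and $v(c)\le v(p)+v(q)$.*

*Proof.* Put
$$\sigma(m)=\log\frac r{g(m)},\qquad u(m)=\sum_j\log\frac{\bar m_j}{\max(m_j,r_j)}.$$
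Then $\sigma\ge s$ and $v=u+\sigma-s$. Consider the shapes $c$ with
$$\min(p_j,q_j)\le c_j\le\min\{p_j,\max(q_j,r_j)\}\qquad\text{for all }j.$$
For each of them, $\max(c_j,r_j)$ is the smaller of $\max(p_j,r_j)$ and $\max(q_j,r_j)$. Hence $u(c)\le u(p)+u(q)$ and $c_jr_j\le G(q)$.

The largest of these shapes has $\sigma=\sigma(p)$, and the smallest has $\sigma\ge\max\{\sigma(p),s(q)\}$. By halving one side at a time, we find one with $\sigma(c)=\max\{\sigma(p),s(q)\}$. It has $G(c)\le G(q)$, so $s(c)\ge s(q)$ and $\sigma(c)-s(c)\le\sigma(p)-s(p)$. Therefore $v(c)\le v(p)+u(q)\le v(p)+v(q)$. ∎

**Theorem 7.2.** *Let $d\ge4$.*

1. *For every instance and every $P$, some classical algorithm has $\ell_t=O(P^{1/4})$ for all $1\le t\le h$.*
2. *Let $k\ge2$ be a power of two, and consider the instance whose nontrivial modes are*
$$(n_1,\dots,n_4)=(k^2,k^5,k^5,k^5),\qquad(r_1,\dots,r_4)=(k,k^3,k^3,k^3)$$
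*on $P=k^4$ processors grouped into $2^t=\sqrt P$ nodes. Every algorithm has $\max(\ell_t,\ell_h)=\Omega(P^{1/4})$.*

*Proof of part 1.* Put $\theta=\lceil h/4\rceil$, so that all targets have $s+v\le4\theta$. By Lemma 5.4, it suffices to cover the targets with $s>\theta$ by nested shapes. If there are any such targets, let $v_0$ be their least waste.

(Case 1) $v_0\ge\theta$. Let $p$ have the largest saving among shapes of waste at most $v_0+\theta$. Then $s(p)>\theta$. A target $m$ with $s(m)>\theta$ has $v(p)\le v(m)+\theta$. If $v(m)\le v_0+\theta$, then $s(m)\le s(p)$. Otherwise $v(m)>2\theta$, so $s(m)<2\theta<s(p)+\theta$. In both cases $p$ covers $m$.

(Case 2) $v_0<\theta$. Let $p$ have the largest saving among shapes of waste at most $\theta$. Then $s(p)>\theta$, and $p$ covers all targets with $s\le s(p)+\theta$. Any other target has $v>\theta$, and hence $2\theta<s<3\theta$. If there are such targets, let $q$ be one of least waste. Lemma 7.1 gives $c\le p$ with $s(c)>2\theta$ and $v(c)\le v(q)+\theta$. This shape covers all of them.

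*Proof of part 2.* The shapes $(1,k^5,k^5,k^5)$ and $(k^2,k,k^5,k^5)$ show that $G_t^*\le k^9$ and $G_h^*\le k^8$.

Take any chain. At depth $t$, its last three sides are at least $k^3$. If $m_1^t\ge k$, then $g(m^t)=k^{10}$. Otherwise $m_1^h<k$, and we claim that $g(m^h)\ge k^9$. This is clear if the last three sides of $m^h$ are all at least $k^3$. If they are not, at most two sides exceed their ranks, each by a factor at most $k^2$, so $k^{13}=|m^h|\le k^4g(m^h)$.

Every chain therefore loses a factor $k$ at one of the two depths. Apply Theorem 4.3 with $L=2$ and (5.3). ∎

## 8. Computation versus Communication

A similar conflict arises on a machine with only one level. Arithmetic favors contracting the mode of smallest rank first. Communication may favor splitting that mode so finely that it must be contracted last.

**Theorem 8.1.** *Let $P=ab$, where $a$ and $b$ are powers of two.*

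1. *Every instance has a classical algorithm with $F=O(aF^*)$ and $\ell_h=O(b)$.*
2. *Let $d\ge3$. On the instance whose nontrivial modes are*
$$(n_1,n_2,n_3)=(P^2,P^3,P^3),\qquad(r_1,r_2,r_3)=(bP,P^2,P^2),$$
*every classical algorithm has $F=\Omega(aF^*)$ or $\ell_h=\Omega(b)$.*

*In particular, for $d\ge3$, the least value of $\max(F/F^*,\ell_h)$ over classical algorithms is $\Theta(\sqrt P)$ in the worst case.*

*Proof of part 1.* Choose a shape $p$ of depth $\log a$ that contains an optimal shape of depth $h$. Then $G(p)\le bG_h^*$. Take a chain through $p$ that afterwards always halves the side of highest index that exceeds 1. Since $G(m^h)\le G(p)$, Algorithm 5.1 has $\ell_h=O(b)$.

If $r_i=1$, term $i$ of (5.1) is at most $n\le F_0$. Otherwise $m_i^{t_i}>1$, so $m_j^{t_i}\ge p_j$ for all $j<i$. The term is then at most $r_in\prod_{j<i}(r_j/p_j)\le aF_0$.

*Proof of part 2.* Here $n=P^8$, $r=bP^5$, and $aF_0=P^{10}$. The shape $(P,P^3,P^3)$ gives $bG_h^*\le r$. The statement is trivial for bounded $P$, so let $P$ be large. By (5.3), it suffices to prove that $F\le P^{10}/4$ implies $W_h=\Omega(r)$. We may assume that $W_h\le r$.

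Call an entry of $\mathcal X$ *light* if its owner holds fewer than $r_1$ entries of its mode-1 fiber. The *pivot* of a term is the first multiplication on its path that introduces mode 2 or mode 3. We use Lemma 4.4 to count the terms with a light entry.

First consider the paths that contain a transmission before the pivot. A word transmitted at that point lies on at most $rn_1/r_1=ar$ paths. At most $Pr$ words are sent in total. This accounts for at most $aPr^2=nr/P$ terms.

For every other term, the pivot is executed by the owner of $\mathcal X(z)$. If mode 1 has not been introduced before a given pivot, that pivot lies on at most $r/P^2$ paths. If it has, the pivot determines $z_2,z_3,w_1$ and at least one of $w_2,w_3$. The executing processor owns fewer than $r_1$ light entries of this fiber, so the pivot accounts for at most $r_1P^2=r/P^2$ of the terms being counted. All pivots together account for at most $Fr/P^2\le nr/4$ of them.

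Each entry occurs in $r$ terms, so at most half of the entries are light. Some processor therefore owns at least $P^7/2$ entries that are not light. It holds at least $r_1$ entries in each of at least $P^5/2$ mode-1 fibers.

There are $P^3$ values of $z_3$, and each has at most $P^3$ fibers. The values with fewer than $P^2/4$ of the processor's fibers just found account for fewer than $P^5/4$ of them. Hence at least $P^2/4$ values of $z_3$ have at least $P^2/4$ such fibers each. Let $S$ index the entries of this processor. Applying (4.1) in modes 3, 2, and 1 gives
$$\kappa(S)\ge(P^2/4)^2\,r_1=r/16.$$
Since $E_h=O(r/P)$, Lemma 4.1 yields $W_h=\Omega(r)$. ∎

## 9. Conclusions

In the model of Section 3, the communication of Multi-TTM on a hierarchy is described by one chain of nested blocks, up to constant factors and the term $E_t$. When modes of smaller rank are compressed at least as much, one chain is best at every level and also minimizes classical arithmetic asymptotically. In general, an implementation must choose which level to favor. The worst-case loss is $\Theta(P^{1/7})$ for three modes and $\Theta(P^{1/4})$ for four or more, and two levels already force as large a loss as $\log P$ levels.

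Our upper bounds do not determine the loss relative to $W_t^*$ alone when $W_t^*$ is much smaller than $E_t$. We have also not treated latency, limited memory, or instances in which some modes expand.

## Appendix A. Proof of Lemma 3.2

Fix an input. Each message of the first party has the form $\phi(x,\mu)$, where $\mu$ lists the earlier messages. Let $\mathcal U$ be the common kernel of the partial derivatives $\partial_x\phi$ of these messages. Define $\mathcal V$ in the same way for the second party. Then $\operatorname{codim}\mathcal U+\operatorname{codim}\mathcal V\le W$.

Take $\xi\in\mathcal U$ and $\eta\in\mathcal V$, and regard the messages as functions of $(x,y)$. By induction, every message has zero derivative in the directions $(\xi,0)$ and $(0,\eta)$. The second party's outputs depend only on $y$ and the messages, so their Jacobian with respect to $x$ vanishes on $\mathcal U$. This proves the first claim.

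For a message or output $\phi(x,\mu)$ of the first party, the chain rule gives the mixed second derivative in these two directions as
$$D^2\phi\,[(\xi,0),(0,0)]+\partial_\mu\phi\cdot D_\xi D_\eta\mu=\partial_\mu\phi\cdot D_\xi D_\eta\mu.$$
The same holds for the second party. By induction, this derivative vanishes for all messages and outputs. The bilinear form $\partial^2\Phi/\partial x\,\partial y$ thus vanishes on $\mathcal U\times\mathcal V$, so its rank is at most $\operatorname{codim}\mathcal U+\operatorname{codim}\mathcal V\le W$. ∎
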